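\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\Cx}{\mathcal N}
\newcommand{\omu}{\overline{\mu}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}

\title{Optimal complexity for locally strongly convex functions\\ with locally Lipschitz gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of gradient evaluations needed to approximate the minimizer of the sum of a known convex function and a differentiable convex function. On the ball of radius $M$ about the solution, the latter is $\mu_M$-strongly convex and has an $L_M$-Lipschitz gradient, where $\mu_M$ and $L_M$ are arbitrary known monotone functions of $M$ with $L_0\ge2\mu_0>0$. In an infinite-dimensional Hilbert space, and with proximal steps not counted, we prove a lower bound for all randomized first-order methods. A deterministic method matches it, up to universal factors in the number of evaluations and in the initial distance $R$. The complexity is not always governed by the square root of the condition number. At fixed accuracy and as $R\to+\infty$, it has order $R^{(p-2)\min\{1/2,2/p\}}$ if $\mu_M$ is constant and $L_M$ grows like $M^{p-2}$ with $p>2$. If $L_M$ is rapidly varying, we find the exact leading constant, which is attained by clipped forward-backward steps without acceleration. On the class of problems with the local constants of a mean field game with logarithmic coupling, the complexity is asymptotic to $R^2/(2\ln R)$, whereas constant step-sizes need at least $e^{(1/2+o(1))R^2}$ iterations in the worst case.
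\end{abstract}

\section{Introduction}

Our subject is the cost of solving the problem below.

\begin{problem}\label{prob:main}
Let $\HH$ be an infinite-dimensional separable real Hilbert space and let $R,\varepsilon\in\RPP$. Let $M\mapsto\mu_M\ge0$ be nonincreasing and let $M\mapsto L_M<+\infty$ be nondecreasing on $\RPP$, with limits at $0$ satisfying $L_0\ge2\mu_0>0$. Let $\psi\colon\HH\to\left]-\infty,+\infty\right]$ be lower semicontinuous, convex, and finite at $0$, and let $\varphi\colon\HH\to\RR$ be convex and G\^ateaux differentiable. Suppose that $\psi+\varphi$ has a minimizer $x^*$ with $\|x^*\|\le R$ and that, for every $M\in\RPP$ and all $y,z$ in the open ball $B_M(x^*)$,
\begin{equation}\label{e:cond}
\mu_M\|y-z\|^2\le\scal{y-z}{\nabla\varphi(y)-\nabla\varphi(z)}\le L_M\|y-z\|^2 .
\end{equation}
The task is to find $x\in\HH$ such that $\|x-x^*\|\le\varepsilon$.
\end{problem}

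Condition \eqref{e:cond} comes from the work of Brice\~no-Arias, Silva, and Yang \cite{BSY}, who were motivated by dual formulations of mean field games (MFGs). They consider the forward-backward splitting (FBS)
\begin{equation}\label{e:FBS}
(\forall n\in\NN)\quad x_{n+1}=T_\gamma x_n,\qquad\text{where}\quad T_\gamma\colon x\mapsto\prox_{\gamma\psi}\big(x-\gamma\nabla\varphi(x)\big).
\end{equation}
If $M>\|x_0-x^*\|$ and $\mu_M>0$, they show that a suitable constant step-size gives linear convergence with rate $(L_M-\mu_M)/(L_M+\mu_M)$ \cite[Theorem~5]{BSY}. This rate involves only the largest ball, on which the constants can be very poor. We ask how much better any first-order method can do under \eqref{e:cond}. We denote by $\Cx(R,\varepsilon)$ the least number of evaluations of $(\varphi,\nabla\varphi)$ that suffices for all instances of Problem~\ref{prob:main}; Section~\ref{sec:prelim} gives the precise definition.

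When $\mu_M$ and $L_M$ do not depend on $M$, the classical answer is $\sqrt{L/\mu}\,\ln(R/\varepsilon)$ up to a constant factor \cite{NY}, and exact bounds are known \cite{DT}. H\"older gradients combined with growth conditions of power type are treated in \cite{NN}. For locally Lipschitz gradients, there are convergence results based on linesearches \cite{BN,Salzo} and on acceleration \cite{LM}. The upper bounds of \cite{Fox} involve two Lipschitz constants, a global one and one valid near the solution. Building on Shor's analysis \cite{Shor}, Grimmer \cite{Grimmer} bounds the error of the normalized subgradient method using only the growth of the objective about a minimizer. On the side of lower bounds, a quadratic upper bound about the minimizers, without smoothness, does not allow acceleration \cite{GTD}. Oracle complexity has also been studied when the regularity at a point is controlled by the function value or by the gradient norm at that point \cite{KM,Lobanov,RFGS}. These works do not determine $\Cx(R,\varepsilon)$. For general $\mu_M$ and $L_M$, the best lower bound that we know of is $\sqrt{L_0/\mu_0}\,\ln(R/\varepsilon)$, which is inherited from the classical case.

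To describe our results, set, for every $r\in\RPP$,
\begin{equation}\label{e:defs}
\omu_r=\frac1r\int_0^r\mu_M\,{\rm d}M,\quad
\sigma(r)=\sup\big\{s>0\;\big|\;s^2L_s\le r^2\omu_r\big\},\quad
\chi(r)=\min\bigg\{\sqrt{\frac{L_r}{\omu_r}},\frac{r^2}{\sigma(r)^2}\bigg\}.
\end{equation}
Theorem~\ref{t:main} states that there exist universal constants $c,C\in\RPP$ such that, whenever $R\ge64\varepsilon$,
\[
c\int_\varepsilon^{R/64}\chi(r)\frac{{\rm d}r}{r}\le\Cx(R,\varepsilon)\le C\int_\varepsilon^{4R}\chi(r)\frac{{\rm d}r}{r}.
\]
Thus, halving the distance to the solution at scale $r$ costs about $\chi(r)$ evaluations, and no method can share this work between scales. If $L_M$ is rapidly varying, for instance exponential, Theorem~\ref{t:sharp} gives the exact asymptotics $\Cx(R,\varepsilon)\sim R^2/\sigma(R)^2$ for fixed $\varepsilon$ as $R\to+\infty$.

The lower bounds are the main contribution. They use two standard devices, namely smoothed maxima of affine functions \cite{GN,NY} and functions that disclose one direction per evaluation \cite{CDHS,WS}. The new difficulty is that the hard function must become smoother and more strongly convex near $x^*$, at prescribed rates, without disclosing where $x^*$ is. The upper bounds adapt known methods. We restart either the accelerated method of \cite{AT,Tseng} or a version of Shor's normalized step suited to an arbitrary $\psi$.

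We also evaluate the bounds for the local constants of the MFGs in \cite{BSY}. At fixed accuracy, the corresponding classes have complexity asymptotic to $R^2/(2\ln R)$ for the logarithmic coupling, and of order $R^{1+1/\alpha}$ for a power coupling of exponent $\alpha-1\in\left]0,1\right[$.

Section~\ref{sec:prelim} fixes the oracle model and records two tools. The upper bounds are proved in Section~\ref{sec:upper}. In Section~\ref{sec:lower} we construct the hard functions and derive the main theorems, which are applied to MFGs in Section~\ref{sec:mfg}.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of \cite{BC}. The closed ball with center $x$ and radius $M$ is $\overline B_M(x)$, and $t_+=\max\{t,0\}$. We write $a\asymp b$ if $a/b$ eventually stays between two positive constants. By \cite[Theorem~3.1]{PAV}, if a real-valued lower semicontinuous function $f$ on an open convex set is such that $f$ and $L\|\cdot\|^2/2-f$ are convex, then $\nabla f$ is $L$-Lipschitz continuous on that set. Hence, in Problem~\ref{prob:main}, $\nabla\varphi$ is $L_M$-Lipschitz continuous on $B_M(x^*)$ for every $M$, and therefore also on $\overline B_M(x^*)$.

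Let $f\colon\HH\to\RR$ have a locally Lipschitz gradient and let $h$ be a unit vector. We denote by $f''(x;h)$ the second derivative of $t\mapsto f(x+th)$ at $0$. It exists almost everywhere on each line with direction $h$, and inequalities involving it are understood in this sense. By integration, \eqref{e:cond} amounts to $\mu_M\le\varphi''(x;h)\le L_M$ on $B_M(x^*)$ for every $h$. If $g$ is locally Lipschitz and $g(0)=0$, then, with $t=\|x-c\|$,
\begin{equation}\label{e:radial}
\nabla f(x)=\frac{g(t)}{t}(x-c)+\text{constant}\quad\Rightarrow\quad f''(x;h)\ \text{lies between}\ g'(t)\ \text{and}\ \frac{g(t)}t .
\end{equation}

We use the smoothed maximum of \cite{Nes05}, with a variable parameter. For $\beta\in\RPP$ and $u$ in a Euclidean space with unit simplex $\Delta$, set
\[
S(\beta,u)=\max_{\alpha\in\Delta}\Big(\scal{\alpha}{u}+\frac\beta2\big(1-\|\alpha\|^2\big)\Big).
\]
This function is jointly convex and nondecreasing in $\beta$, and adding $t$ to all entries of $u$ adds $t$ to $S$. The maximizer $\alpha$ is the projection of $u/\beta$ onto $\Delta$. Thus $\nabla S=((1-\|\alpha\|^2)/2,\alpha)$ is locally Lipschitz. Moreover, $\alpha_i=(u_i/\beta-\tau)_+$ for some $\tau\ge\max_lu_l/\beta-1$. Consequently,
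\begin{equation}\label{e:delete}
\text{the entries such that }u_i\le\max\nolimits_lu_l-\beta\text{ can be deleted without changing }S(\beta,u),
\end{equation}
and, if only one entry remains, $S(\beta,u)$ equals that entry. Finally, if $\beta+b>0$, then
\begin{equation}\label{e:Supper}
S(\beta+b,u+v)\le S(\beta,u)+\frac b2\big(1-\|\alpha\|^2\big)+\scal{\alpha}{v}+\frac{\|v-b\alpha\|^2}{2(\beta+b)} .
\end{equation}
Indeed, by strong concavity, the expression maximized in $S(\beta+b,u+v)$ is bounded at $\alpha+d\in\Delta$ by the first three terms on the right plus $\scal{d}{v-b\alpha}-(\beta+b)\|d\|^2/2$.

A \emph{method with $n$ calls} produces points $y_1,\dots,y_{n+1}$ in $\HH$, where $y_k$ is a measurable function of a random seed and of $(\varphi(y_i),\nabla\varphi(y_i))_{i<k}$. It may depend arbitrarily on $\psi$, $R$, $\varepsilon$, $(\mu_M)$, and $(L_M)$. In particular, proximal steps are not counted. We define $\Cx(R,\varepsilon)$ as the least $n$ such that some method with $n$ calls achieves $\|y_{n+1}-x^*\|\le\varepsilon$ with probability at least $1/2$ on each instance of Problem~\ref{prob:main}.

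Consider a family of $C^1$ functions $\varphi_V$ indexed by the orthonormal $q$-tuples $V=(v_1,\dots,v_q)$ of $\HH$. We call it a \emph{chain of length $q$} if there exists $\delta>0$ such that, for every $V$ and $k\in\{1,\dots,q\}$, $\varphi_V$ coincides on the open set
\begin{equation}\label{e:slab}
\big\{x\in\HH\;\big|\;(\forall l\in\{k,\dots,q\})\;\;|\scal{x}{v_l}|<\delta\big\}
\end{equation}
with a $C^1$ function $\varphi_{v_1,\dots,v_k}$ on $\HH$ that depends only on $v_1,\dots,v_k$. The next statement is a Hilbert space form of a standard argument \cite{CDHS,WS}.

\begin{proposition}\label{p:chain}
Let $(\varphi_V)$ be a chain of length $q$. Suppose that, for every $V$, the functions $\psi=0$ and $\varphi=\varphi_V$ form an instance of Problem~\ref{prob:main} whose solution satisfies $\scal{x^*}{v_q}\ge2\varepsilon$. Then $\Cx(R,\varepsilon)\ge q$.
\end{proposition}

\begin{proof}
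We may assume that $\delta\le\varepsilon$. Fix a method with $q-1$ calls and suppose that $v_1,\dots,v_{k-1}$ have been chosen. Let $y_1,\dots,y_k$ be the random points produced when, for each $i<k$, the $i$th call is answered with $\varphi_{v_1,\dots,v_i}$. An orthonormal sequence in $\{v_1,\dots,v_{k-1}\}^\perp$ converges weakly to $0$. By dominated convergence, it has a term $v_k$ for which the event $\max_{i\le k}|\scal{y_i}{v_k}|\ge\delta$ has probability less than $1/(2q)$. This defines $V$. With probability greater than $1/2$, we have $|\scal{y_i}{v_k}|<\delta$ whenever $i\le k\le q$. In that event, induction shows that $y_1,\dots,y_q$ are also the points produced on $\varphi_V$, and $\|y_q-x^*\|>2\varepsilon-\delta\ge\varepsilon$.
\end{proof}

\section{Upper bounds for functions with locally Lipschitz gradient}\label{sec:upper}

From now on we write
\[
m(r)=r\omu_r,\qquad E(r)=r^2\omu_r,\qquad I(a,b)=\int_a^b\chi(r)\frac{{\rm d}r}{r}.
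\]
Some elementary facts will be used repeatedly.

\begin{remark}\label{r:basic}
The following hold under the assumptions of Problem~\ref{prob:main}.
\begin{enumerate}[(i)]
\item The function $m$ is positive, nondecreasing, and concave, and it tends to $0$ at $0$. Hence $\omu_r$ is nonincreasing and at most $\mu_0$. Moreover, $E$ is strictly increasing and unbounded, and $E(\zeta r)\ge\zeta^2E(r)$ for $\zeta\in\left]0,1\right]$.
\item The function $\sigma$ is nondecreasing and unbounded, and $0<\sigma(r)\le r$. In particular, $\chi\ge1$. Letting the variable in \eqref{e:defs} tend to $\sigma(r)$ from either side, we obtain
\begin{equation}\label{e:sigma}
0<s<\sigma(r)<s'\quad\Rightarrow\quad L_s\le E(r)/\sigma(r)^2\le L_{s'}.
\end{equation}
\item If $r\le r'$ and $s^2L_s\le E(r')$, then $t=s\sqrt{E(r)/E(r')}$ satisfies $t^2L_t\le E(r)$. Thus $E/\sigma^2$ is nondecreasing. It follows that both terms in the definition of $\chi$ are nondecreasing, and so is $r\mapsto\chi(r)\sqrt{\omu_r}$.
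\item Set $F=\psi+\varphi$ and $D\colon x\mapsto\varphi(x)-\varphi(x^*)-\scal{x-x^*}{\nabla\varphi(x^*)}$. Integrating \eqref{e:cond} along a ray and using $-\nabla\varphi(x^*)\in\partial\psi(x^*)$, we get, for $t=\|x-x^*\|>0$,
\begin{equation}\label{e:growth}
\frac{E(t)}2\le\int_0^tm(r)\,{\rm d}r\le D(x)\le\min\Big\{\frac{t^2L_t}{2},\,F(x)-F(x^*)\Big\}.
\end{equation}
In particular, $x^*$ is the only solution.
\end{enumerate}
\end{remark}

The second term in $\chi$ is the cost of the following variant of \eqref{e:FBS}, in which the length of the steps is clipped.

\begin{algo}\label{alg:clip}
Let $x_0\in\dom\psi$, let $s,t\in\RPP$ satisfy $2s^2L_s\le E(t)$, set $\overline\gamma=2s^2/E(t)$, and iterate
\[
(\forall n\in\NN)\quad\left\lfloor
\begin{array}{l}
\gamma_n=\max\big\{\gamma\in\left]0,\overline\gamma\right]\;\big|\;\|T_\gamma x_n-x_n\|\le s\big\}\\[2pt]
x_{n+1}=T_{\gamma_n}x_n .
\end{array}\right.
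\]
\end{algo}

Each iteration needs one gradient. The map $\gamma\mapsto T_\gamma x_n$ is continuous, and it tends to $x_n$ as $\gamma\downarrow0$ because $x_n\in\dom\psi$. Hence $\gamma_n$ is well defined, and either $\gamma_n=\overline\gamma$ or $\|x_{n+1}-x_n\|=s$.

\begin{proposition}\label{p:clip}
In Algorithm~\ref{alg:clip}, $\|x_n-x^*\|\le2t$ for every $n\ge\|x_0-x^*\|^2/s^2$.
\end{proposition}

\begin{proof}
Set $\delta_n=\|x_n-x^*\|$ and $E(0)=0$. The monotonicity of $\partial\psi$ gives $\scal{x_{n+1}-x^*}{x_n-x_{n+1}-\gamma_n\nabla D(x_n)}\ge0$, that is,
\[
\delta_{n+1}^2\le\delta_n^2-\|x_{n+1}-x_n\|^2-2\gamma_n\scal{x_{n+1}-x^*}{\nabla D(x_n)} .
\]
The point $x^*+x_n-x_{n+1}$ lies in $\overline B_s(x^*)$. Thus the convexity of $D$ and \eqref{e:growth} yield
\[
2\scal{x_{n+1}-x^*}{\nabla D(x_n)}\ge2D(x_n)-2D(x^*+x_n-x_{n+1})\ge E(\delta_n)-E(t)/2 .
\]
If $\delta_n\ge t$, we deduce that $\delta_n^2-\delta_{n+1}^2\ge\|x_{n+1}-x_n\|^2+\gamma_nE(t)/2\ge s^2$. If $\delta_n<t$, we deduce that $\delta_{n+1}^2\le t^2+s^2$. Therefore $\delta_n^2\le\max\{\delta_0^2-ns^2,t^2+s^2\}$ for every $n\in\NN$. Finally, $s\le t$ because $2s^2L_s\le\mu_0t^2$.
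\end{proof}

The first term in $\chi$ is the cost of the accelerated method of \cite{AT,Tseng}. We recall its analysis in order to check that the iterates stay in a ball on which the Lipschitz constant is known.

\begin{proposition}\label{p:acc}
Let $x_0\in\dom\psi\cap\overline B_r(x^*)$, set $L=L_{2r}$, $A_0=0$, and $z_0=x_0$, and iterate
\[
(\forall n\in\NN)\quad\left\lfloor
\begin{array}{l}
a_n>0\ \text{solves}\ La_n^2=A_n+a_n,\qquad A_{n+1}=A_n+a_n\\
y_n=(A_nx_n+a_nz_n)/A_{n+1}\\
z_{n+1}=\prox_{a_n\psi}\big(z_n-a_n\nabla\varphi(y_n)\big)\\
x_{n+1}=(A_nx_n+a_nz_{n+1})/A_{n+1}.
\end{array}\right.
\]
Then $x_n\in\dom\psi\cap\overline B_{r/2}(x^*)$ for every $n\ge4\sqrt{L_{2r}/\omu_r}$.
\end{proposition}

\begin{proof}
We show by induction that $x_n,z_n\in\overline B_r(x^*)$ and
\begin{equation}\label{e:lyap}
A_n\big(F(x_n)-F(x^*)\big)+\|z_n-x^*\|^2/2\le r^2/2 .
\end{equation}
This holds for $n=0$. If it holds for $n$, then $y_n\in\overline B_r(x^*)$. Since $x^*=T_{a_n}x^*$ and proximity operators are nonexpansive, $\|z_{n+1}-x^*\|\le r+a_nLr$, and thus $\|x_{n+1}-x^*\|\le2r$. The descent lemma therefore applies between $y_n$ and $x_{n+1}$. Denoting by $\ell$ the affine function tangent to $\varphi$ at $y_n$, we obtain
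\begin{align*}
A_{n+1}F(x_{n+1})&\le A_nF(x_n)+a_n(\ell+\psi)(z_{n+1})+\|z_{n+1}-z_n\|^2/2\\
&\le A_nF(x_n)+a_nF(x^*)+\|z_n-x^*\|^2/2-\|z_{n+1}-x^*\|^2/2,
\end{align*}
because $z_{n+1}$ minimizes the $1$-strongly convex function $a_n(\ell+\psi)+\|\cdot-z_n\|^2/2$. This gives \eqref{e:lyap} for $n+1$, whence $z_{n+1},x_{n+1}\in\overline B_r(x^*)$.

Next, $\sqrt{A_{n+1}}-\sqrt{A_n}\ge1/(2\sqrt L)$, so that $A_n\ge n^2/(4L)$. For $n$ as in the statement, \eqref{e:growth} and \eqref{e:lyap} give $E(\|x_n-x^*\|)\le4Lr^2/n^2\le E(r)/4\le E(r/2)$.
\end{proof}

\begin{proposition}\label{p:upper}
Let $r>\varepsilon$. Starting from a point in $\dom\psi\cap\overline B_r(x^*)$, a deterministic method reaches $\overline B_\varepsilon(x^*)$ with at most $54\,I(\varepsilon,4r)$ calls. If only Algorithm~\ref{alg:clip} is used, the same bound holds with $\chi$ replaced by its second term.
\end{proposition}

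\begin{proof}
Set $s=\sigma(r)/6$ and $t=r/4$. By \eqref{e:sigma}, $2s^2L_s\le E(r)/18\le E(t)$. Hence Algorithm~\ref{alg:clip} reaches $\dom\psi\cap\overline B_{r/2}(x^*)$ with at most $37r^2/\sigma(r)^2$ calls. Proposition~\ref{p:acc} does so with at most $5\sqrt{L_{2r}/\omu_{2r}}$ calls. By Remark~\ref{r:basic}(iii), the cheaper of the two costs at most $37\chi(2r)\le37\,I(2r,4r)/\ln2$. It remains to repeat this with $r/2,r/4,\dots$ in place of $r$, as long as these numbers exceed $\varepsilon$.
\end{proof}

\section{Lower bounds and optimal complexity}\label{sec:lower}

The scales on which $\chi$ is bounded will be covered by the classical logarithmic lower bound. We include a proof for our oracle model.

\begin{proposition}\label{p:log}
If $R\ge16\varepsilon$, then $\Cx(R,\varepsilon)\ge\log_8\big(R/(16\varepsilon)\big)$.
\end{proposition}

\begin{proof}
Set $q=\lfloor\log_8(R/(2\varepsilon))\rfloor$, $t_j=8^{-j}R$, and $b_j=7t_j-4\sum_{l=j}^qt_l>2t_j$. With $\xi_0=R$ and $\xi_j=\scal{x}{v_j}$ for $1\le j\le q$, define
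\[
\varphi_V(x)=\frac{\mu_0}2\|x\|^2+\frac{\mu_0}8\sum_{j=1}^q(\xi_{j-1}-\xi_j-b_j)_+^2 .
\]
Then $\mu_0\le\varphi_V''\le2\mu_0$, so that \eqref{e:cond} holds. The gradient vanishes at $x^*=\sum_{j=1}^qt_jv_j$, and we have $\|x^*\|\le R$ and $t_q\ge2\varepsilon$. On the set \eqref{e:slab} with $\delta=t_q$, the terms with $j>k$ vanish. Thus Proposition~\ref{p:chain} applies.
\end{proof}

We turn to the main construction. Let $\eta\in\left]0,1/16\right]$ and $K=2^{13}\eta^{-3}$. Let $r_1,\dots,r_J\in\RPP$, let $n_1,\dots,n_J$ be integers not smaller than $\eta^{-2}$, and set
\[
d_j=r_j/\sqrt{n_j}\le\eta r_j,\qquad\rho_j=\eta r_j/2 .
\]
We assume that
\begin{gather}
(\forall j<J)\quad m(r_{j+1})\le\eta\,m(r_j)/12,\label{e:H1}\\
(\forall j\le J)\quad Kn_j^2\,\omu_{r_j}\le L_{\rho_j}\quad\text{and}\quad Kn_j\,\omu_{r_j}\le L_{(1-8\eta)d_j}.\label{e:H2}
\end{gather}
Since $m$ is concave and nondecreasing, \eqref{e:H1} implies $r_{j+1}\le\eta r_j/12$.

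Let $V$ be an orthonormal family made of $J$ consecutive blocks, the $j$th of which is $(e_{j,1},\dots,e_{j,n_j},w_j)$. Set
\[
z_j=d_j\sum_{i=1}^{n_j}e_{j,i}+\eta r_jw_j,\qquad c_j=\sum_{l<j}z_l,\qquad x^*=c_{J+1}.
\]
Then $\|z_j\|^2=(1+\eta^2)r_j^2$. With the conventions $r_{J+1}=0$ and $m(0)=0$, we have
\begin{equation}\label{e:dist}
(\forall j\in\{1,\dots,J+1\})\quad\|x^*-c_j\|\le(1+\eta)r_j .
\end{equation}
A method will be forced to discover $z_1,z_2,\dots$ in this order, at a cost of more than $n_j$ calls for $z_j$.

The first part of the hard function provides the strong convexity. It is a quadratic modified on nested balls $B_{\rho_j}(c_{j+1})$, and the $j$th ball cannot be entered before $w_j$ is known.

\begin{proposition}\label{p:G}
There exist numbers $\lambda_j\in\left]0,8\omu_{r_j}/\eta\right]$ and functions $\Theta_j\colon\left[0,+\infty\right[\to\RR$, independent of $V$, such that $\Theta_j'$ is Lipschitz continuous, $\Theta_j'(0)=0$, $\Theta_j=0$ on $\left[\rho_j,+\infty\right[$, and
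\[
G\colon x\mapsto\frac{\lambda_1}2\|x\|^2+\sum_{j=1}^J\Theta_j(\|x-c_{j+1}\|)
\]
has the following properties:
\begin{enumerate}[\rm(i)]
\item $\nabla G(x^*)=\sum_{j=1}^J\lambda_jz_j$.
\item For every $M\in\RPP$ and every unit vector $h$, $\mu_M\le G''(x;h)\le\mu_0$ on $B_M(x^*)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $j=J,J-1,\dots,1$, define
\[
\widehat\mu_j(t)=\begin{cases}\lambda_{j+1},&\text{if }t<3r_{j+1};\\ \mu_{t/2},&\text{if }t\ge3r_{j+1},\end{cases}
\qquad g_j(t)=\int_0^t\widehat\mu_j(s)\,{\rm d}s,\qquad\lambda_j=\frac{g_j(\rho_j)}{\rho_j}.
\]
The first case does not occur for $j=J$, and $3r_{j+1}<\rho_j$. By backward induction, $\widehat\mu_j$ is nonincreasing and at most $\mu_0$, $\lambda_j$ is positive and lies in $[\mu_{\rho_j/2},\mu_0]$, and \eqref{e:H1} gives
\[
\lambda_j\rho_j\le\frac{24}{\eta}m(r_{j+1})+2m(\rho_j/2)\le4m(r_j),
\]
which is the announced bound on $\lambda_j$. Let $\Theta_j$ vanish on $\left[\rho_j,+\infty\right[$ and satisfy $\Theta_j'(t)=g_j(t)-\lambda_jt$ on $[0,\rho_j]$. The choice of $\lambda_j$ makes $\Theta_j'$ Lipschitz continuous.

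(i): Set $U_0=\HH$ and $U_j=B_{\rho_j}(c_{j+1})$. For $1\le j<J$ we have $U_{j+1}\subset B_{3r_{j+1}}(c_{j+1})\subset U_j$. Let $G_j$ be obtained from $G$ by keeping only the first $j$ terms of the sum. We claim that, for $1\le j\le J$, $x\in U_j$, and $t=\|x-c_{j+1}\|$,
\begin{equation}\label{e:Gj}
\nabla G_{j-1}(x)=\sum_{l\le j}\lambda_lz_l+\lambda_j(x-c_{j+1}),\qquad
\nabla G_j(x)=\sum_{l\le j}\lambda_lz_l+\frac{g_j(t)}t(x-c_{j+1}),
\end{equation}
where the last term is $0$ if $t=0$. The first identity is clear for $j=1$, and it implies the second one. On $U_{j+1}$ we have $g_j(t)=\lambda_{j+1}t$, so the second identity for $j$ implies the first one for $j+1$. This proves \eqref{e:Gj}. Now take $j=J$ and $x=x^*$.

(ii): A line meets the boundaries of the balls $U_j$ in finitely many points, which we disregard. Let $x\in B_M(x^*)$, let $j$ be the largest index such that $x\in U_j$, and set $t=\|x-c_{j+1}\|$. Then $G=G_j$ near $x$. We distinguish two cases.
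\begin{itemize}
\item If $j\ge1$ and $t\ge3r_{j+1}$, then \eqref{e:radial} and \eqref{e:Gj} give $\mu_{t/2}\le G''(x;h)\le\mu_0$. Moreover, \eqref{e:dist} gives $M>t-(1+\eta)r_{j+1}\ge t/2$.
\item Otherwise, $j<J$ and $G''(x;h)=\lambda_{j+1}\in[\mu_{\rho_{j+1}/2},\mu_0]$. Since $x\notin U_{j+1}$, \eqref{e:dist} gives $M>\rho_{j+1}-2r_{j+2}\ge\rho_{j+1}/2$.
\end{itemize}
In both cases the result follows because $\mu_M$ is nonincreasing.
\end{proof}

The second part of the hard function hides the vectors $z_j$. Set $H_j=16E(r_j)/\eta^2$, $H_{J+1}=0$, and
\[
\theta_j=\frac{\lambda_jr_j^2}{H_j}\le\frac\eta2,\qquad
\vartheta_j=\frac{\lambda_j\eta^2r_j^2+H_{j+1}}{H_j}\le\frac{\eta^3}2+\frac{\eta^2}{144}\le\frac\eta2 .
\]
We use the normalized coordinates
\[
\xi_{j,i}=\frac{\scal{x}{e_{j,i}}}{d_j},\qquad\overline\xi_j=\frac1{n_j}\sum_{i=1}^{n_j}\xi_{j,i},\qquad\omega_j=\frac{\scal{x}{w_j}}{\eta r_j},\qquad\omega_0=1,
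\]
all of which equal $1$ at $x^*$. Define $Q_j(x)=H_jS(\beta_j,u^j)$, where
\begin{equation}\label{e:Q}
\begin{aligned}
\beta_j&=\eta\Big(\frac1{2n_j}+\Big(\omega_j-\frac14\Big)_+^2\Big),&\qquad u^j_i&=\omega_{j-1}-\xi_{j,i}-\frac{\eta i}{n_j}\quad(1\le i\le n_j),\\
u^j_0&=0,&u^j_{n_j+1}&=\omega_{j-1}-\theta_j\overline\xi_j-\vartheta_j\omega_j-2\eta .
\end{aligned}
\end{equation}
The entry $u_0^j$ switches the block off until $w_{j-1}$ is known. The next $n_j$ entries disclose the vectors $e_{j,i}$ one at a time, and the last entry balances $\nabla G$ at $x^*$. The parameter $\beta_j$ is small where the method makes its calls and large closer to $x^*$. This is the source of the two conditions in \eqref{e:H2}.

\begin{proposition}\label{p:Q}
The functions $Q_j$ are convex and have locally Lipschitz gradients. Moreover, $Q=\sum_{j=1}^JQ_j$ has the following properties:
\begin{enumerate}[\rm(i)]
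\item $Q_j$ is affine on $B_{(1-8\eta)d_j}(x^*)$, and $\nabla Q(x^*)=-\sum_{j=1}^J\lambda_jz_j$.
\item For every $M\in\RPP$ and every unit vector $h$, $0\le Q''(x;h)\le L_M/2$ on $B_M(x^*)$.
\item The functions $\varphi_V=G+Q$ form a chain of length $\sum_{j=1}^J(n_j+1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first assertion follows from the properties of $S$, since $u^j$ is affine in $x$ and $\beta_j$ is positive and convex with a Lipschitz gradient.

(i): On $B_{(1-8\eta)d_j}(x^*)$, the numbers $\xi_{j,i}$, $\omega_{j-1}$, and $\omega_j$ lie in $\left]8\eta,2\right[$. Hence $\beta_j<4\eta$ and $u^j_{n_j+1}\ge\omega_{j-1}-4\eta$, which exceeds every other entry by more than $4\eta$. By \eqref{e:delete}, $Q_j=H_ju^j_{n_j+1}$ on this ball. Since $r_j^2=n_jd_j^2$, we obtain
\[
\nabla Q_j(x^*)=-\lambda_jz_j+\frac{H_j}{\eta r_{j-1}}w_{j-1}-\frac{H_{j+1}}{\eta r_j}w_j,
\]
where the middle term is absent for $j=1$. The last two terms telescope to $0$.

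(ii): Denote derivatives in the direction $h$ by dots. Let $h_j$ be the norm of the projection of $h$ onto the span of the $j$th block and, if $j\ge2$, of $w_{j-1}$. Then $\sum_jh_j^2\le2$. Subtracting $\omega_{j-1}$ from all entries of $u^j$ changes $Q_j$ by an affine function. The derivative $v$ of the resulting vector satisfies
\[
\|v\|^2=\dot\omega_{j-1}^2+\sum_{i=1}^{n_j}\dot\xi_{j,i}^2+\Big(\frac{\theta_j}{n_j}\sum_{i=1}^{n_j}\dot\xi_{j,i}+\vartheta_j\dot\omega_j\Big)^2\le\frac{2h_j^2}{d_j^2}.
\]
In addition, $\dot\omega_j^2\le h_j^2/d_j^2$, $\dot\beta_j^2\le4\eta\beta_j\dot\omega_j^2$, and $\ddot\beta_j\le2\eta\dot\omega_j^2$. Expanding \eqref{e:Supper} to second order gives
\[
Q_j''(x;h)\le H_j\Big(\eta\dot\omega_j^2+\frac{2\|v\|^2+2\dot\beta_j^2}{\beta_j}\Big)\le\frac{16\,n_j\omu_{r_j}}{\eta^2}\Big(\frac4{\beta_j}+9\eta\Big)h_j^2 .
\]
We claim that $Q_j''(x;h)\le L_Mh_j^2/4$ on $B_M(x^*)$. There are three cases.
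\begin{itemize}
\item If $M>\rho_j$, we use $\beta_j\ge\eta/(2n_j)$ to get $Q_j''(x;h)\le144\,\eta^{-3}n_j^2\,\omu_{r_j}h_j^2$. The claim follows from the first inequality in \eqref{e:H2}.
\item If $(1-8\eta)d_j<M\le\rho_j$, then $\omega_j>1/2$ and $\beta_j\ge\eta/16$. Thus $Q_j''(x;h)\le1040\,\eta^{-3}n_j\omu_{r_j}h_j^2$, and the claim follows from the second inequality in \eqref{e:H2}.
\item If $M\le(1-8\eta)d_j$, then $Q_j''(x;h)=0$ by (i).
\end{itemize}
Summing over $j$ yields (ii).

(iii): Set $\tau=\eta/(8\max_jn_j)$ and $\delta=\tau\min_jd_j$. Suppose that $v_k$ belongs to the $j$th block and that $x$ lies in the set \eqref{e:slab}. Then the normalized coordinates of $x$ along $v_k,v_{k+1},\dots$, which include $\omega_j$, are less than $\tau$ in absolute value.

For $l\ge j$, we have $\|x-c_{l+1}\|\ge|\scal{x-c_{l+1}}{w_j}|>\eta r_j/2\ge\rho_l$, so the $l$th term of the sum in $G$ vanishes. For $l>j$, we have $\beta_l=\eta/(2n_l)$, and all entries of $u^l$ other than $u^l_0$ are at most $2\tau-\eta/n_l\le-\beta_l$. Hence $Q_l(x)=0$ by \eqref{e:delete}. All remaining terms of $\varphi_V$ other than $Q_j$ depend only on the first $j-1$ blocks.

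If $v_k=w_j$, then $Q_j$ depends only on $v_1,\dots,v_k$, and we are done. Suppose that $v_k=e_{j,i}$. Then $\beta_j=\eta/(2n_j)$ and, for $i<l\le n_j$, we have $u^j_l\le u^j_i+2\tau-\eta/n_j\le u^j_i-\beta_j$. Furthermore,
\[
\max_{1\le l\le n_j}u^j_l\ge(1-\theta_j)u^j_{n_j}+\frac{\theta_j}{n_j}\sum_{l=1}^{n_j}u^j_l\ge\omega_{j-1}-\theta_j\overline\xi_j-\eta-\tau\ge u^j_{n_j+1}+\eta-2\tau\ge u^j_{n_j+1}+\beta_j .
\]
By \eqref{e:delete}, $Q_j(x)=H_jS\big(\eta/(2n_j),(u^j_0,\dots,u^j_i)\big)$, which depends only on $v_1,\dots,v_k$.
\end{proof}

\begin{proposition}\label{p:lower}
Suppose that \eqref{e:H1} and \eqref{e:H2} hold, that $R\ge(1+\eta)r_1$, and that $\varepsilon\le\rho_J$. Then $\Cx(R,\varepsilon)\ge\sum_{j=1}^Jn_j$.
\end{proposition}

\begin{proof}
By Propositions~\ref{p:G} and \ref{p:Q}, $\nabla\varphi_V(x^*)=0$ and $\mu_M\le\varphi_V''\le\mu_0+L_M/2\le L_M$ on $B_M(x^*)$ for every $M$. By \eqref{e:dist}, $\|x^*\|\le R$. Since $\scal{x^*}{w_J}=2\rho_J\ge2\varepsilon$, Proposition~\ref{p:chain} applies.
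\end{proof}

We can now prove the two main results.

\begin{theorem}\label{t:main}
Under the assumptions of Problem~\ref{prob:main}, suppose that $R\ge64\varepsilon$. Then
\[
2^{-35}\int_\varepsilon^{R/64}\chi(r)\frac{{\rm d}r}r\;\le\;\Cx(R,\varepsilon)\;\le\;54\int_\varepsilon^{4R}\chi(r)\frac{{\rm d}r}r .
\]
The lower bound already holds for $\psi=0$, and the upper bound is achieved by a deterministic method.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{p:upper}, started at $0$. For the lower bound, take $\eta=1/16$, so that $K=2^{25}$ and $\rho_j=r_j/32$. Set $r_1=R/2$ and, for every $j\ge1$, choose $r_{j+1}$ such that $m(r_{j+1})=m(r_j)/192$. Then \eqref{e:H1} holds and $r_j\downarrow0$. Set $n_j=\lfloor\chi(\rho_j)/K\rfloor$. The indices for which $\rho_j\ge\varepsilon$ and $n_j\ge256$ form a set $\{1,\dots,J\}$, which may be empty.

Let us check \eqref{e:H2} for $j\le J$. First, $Kn_j^2\le\chi(\rho_j)^2\le L_{\rho_j}/\omu_{\rho_j}\le L_{\rho_j}/\omu_{r_j}$. Second, $Kn_j\le\rho_j^2/\sigma(\rho_j)^2$, and hence $(1-8\eta)d_j=16\rho_j/\sqrt{n_j}>\sigma(\rho_j)$. Thus \eqref{e:sigma} gives
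\[
L_{(1-8\eta)d_j}\ge\omu_{\rho_j}\rho_j^2/\sigma(\rho_j)^2\ge Kn_j\omu_{r_j}.
\]
It follows from Proposition~\ref{p:lower} that $\Cx(R,\varepsilon)\ge\sum_{j\le J}n_j$.

Although the ratios $r_j/r_{j+1}$ can be arbitrarily large, the selected scales account for the whole integral. Indeed, for $j\le J$ and $r\in[\rho_{j+1},\rho_j]$, concavity gives $m(r)\ge m(r_{j+1})/32\ge m(\rho_j)/6144$. By Remark~\ref{r:basic}(iii),
\[
\chi(r)\le\chi(\rho_j)\sqrt{\omu_{\rho_j}/\omu_r}\le80\,\chi(\rho_j)\sqrt{r/\rho_j},
\]
and therefore $I(\rho_{j+1},\rho_j)\le160\,\chi(\rho_j)\le320Kn_j$. On the interval $[\varepsilon,\rho_{J+1}]$, if it is nonempty, we have $\chi<256K$. Since $\rho_1=R/64$, Proposition~\ref{p:log} yields
\[
I(\varepsilon,R/64)\le320K\sum_{j\le J}n_j+256K\ln\frac{R}{64\varepsilon}\le(320+256\ln8)K\,\Cx(R,\varepsilon)\le2^{35}\Cx(R,\varepsilon).\qedhere
\]
\end{proof}

\begin{theorem}\label{t:sharp}
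Under the assumptions of Problem~\ref{prob:main}, suppose that $L_M$ is rapidly varying, that is,
\begin{equation}\label{e:rapid}
(\forall\zeta\in\left]1,+\infty\right[)\quad L_{\zeta M}/L_M\to+\infty\quad\text{as }M\to+\infty .
\end{equation}
Then, for every fixed $\varepsilon\in\RPP$,
\[
\lim_{R\to+\infty}\frac{\sigma(R)^2}{R^2}\,\Cx(R,\varepsilon)=1 ,
\]
and this limit is attained by restarting Algorithm~\ref{alg:clip}.
\end{theorem}

\begin{proof}
Fix $\eta\in\left]0,1/16\right]$ and write $\sigma=\sigma(R)$. The statements below hold for all large $R$. By \eqref{e:rapid}, $L_M$ grows faster than every power of $M$. Moreover, $\sigma\to+\infty$, and \eqref{e:sigma} gives $R^2/\sigma^2\ge L_{\sigma/2}/\mu_0\to+\infty$.

For the lower bound, take $J=1$, $r_1=R/(1+\eta)$, and $n_1=\lfloor(1-9\eta)^2r_1^2/\sigma^2\rfloor$. Then $\eta^{-2}\le n_1\le R^2$, $\rho_1\ge\varepsilon$, and $Kn_1^2\omu_{r_1}\le K\mu_0R^4\le L_{\rho_1}$. Let $\zeta>1$ be given by $\zeta^2=(1-8\eta)/(1-9\eta)$. Since $d_1\ge\sigma/(1-9\eta)$, it follows from \eqref{e:rapid} and \eqref{e:sigma} that
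\[
L_{(1-8\eta)d_1}\ge L_{\zeta^2\sigma}\ge KL_{\zeta\sigma}\ge KE(R)/\sigma^2\ge KE(r_1)/d_1^2=Kn_1\omu_{r_1}.
\]
Hence Proposition~\ref{p:lower} shows that the lower limit is at least $(1-9\eta)^2/(1+\eta)^2$.

For the upper bound, set $s=(1-\eta)\sigma$ and $t=\eta R$. By \eqref{e:sigma} and \eqref{e:rapid},
\[
2s^2L_s\le2E(R)\,L_{(1-\eta)\sigma}/L_{(1-\eta/2)\sigma}\le\eta^2E(R)\le E(t).
\]
Thus Algorithm~\ref{alg:clip} reaches $\overline B_{2\eta R}(x^*)$ with $\lceil R^2/s^2\rceil$ calls. It remains to bound the cost of the smaller scales. There exists $r_0>\varepsilon$ such that, for every $r\ge r_0$,
\[
2\sigma(r)^2L_{\sqrt2\sigma(r)}>4\sigma(r)^2L_{2^{1/4}\sigma(r)}\ge4E(r)\ge E(2r),
\]
and hence $\sigma(2r)\le\sqrt2\,\sigma(r)$. By iteration, $\sigma(R)^2\le2(R/r)\sigma(r)^2$ for $r\in[r_0,R]$. According to Proposition~\ref{p:upper}, the remaining cost is at most
\[
54\int_\varepsilon^{8\eta R}\frac{r\,{\rm d}r}{\sigma(r)^2}\le O(1)+864\,\eta\,\frac{R^2}{\sigma(R)^2}.
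\]
The upper limit is therefore at most $(1-\eta)^{-2}+864\eta$. We conclude by letting $\eta\downarrow0$.
\end{proof}

\begin{remark}\label{r:final}\leavevmode
\begin{enumerate}[(i)]
\item If $\mu_M\equiv\mu$ and $L_M\equiv L$, then $\chi\equiv\sqrt{L/\mu}$, and Theorem~\ref{t:main} reduces to the classical bounds. In general, for fixed $\varepsilon$, it gives $\Cx(R,\varepsilon)=o(R^2)$, however fast $L_M$ grows and even if $\mu_M=0$ for large $M$.
\item Suppose that $L_M\asymp M^{p-2}$ and $\omu_M\asymp M^{-a}$ as $M\to+\infty$, where $p>2$ and $a\in[0,1]$. Then $\sigma(r)\asymp r^{(2-a)/p}$. For fixed $\varepsilon$, Theorem~\ref{t:main} yields
\begin{equation}\label{e:power}
\Cx(R,\varepsilon)\asymp\big(L_R/\omu_R\big)^{\min\{1/2,\,2/p\}}\asymp R^{(p-2+a)\min\{1/2,\,2/p\}}\quad\text{as }R\to+\infty .
\end{equation}
The transition occurs at quartic growth. For $p\le4$, the restarted accelerated method has the optimal order in $R$. For $p\ge4$, restarting Algorithm~\ref{alg:clip} achieves it.
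\item Constant step-sizes can be much slower. Let $\varepsilon\le R/2$, $\psi=0$, $x_0=0$, and $\|x^*\|=R$, and set $\overline L_t=t^{-1}\int_0^tL_M\,{\rm d}M$. By \eqref{e:radial}, the radial functions centered at $x^*$ with $g(t)=t\overline L_t$ and with $g(t)=t\omu_t$ both satisfy \eqref{e:cond}. If $\gamma\ge2/\overline L_R$, the iterates \eqref{e:FBS} for the first function never enter $B_R(x^*)$. If $\gamma<2/\overline L_R$, those for the second function stay in $\overline B_R(x^*)$ and move by at most $\gamma R\omu_R$ per iteration. Hence every step-size chosen from $R$, $\varepsilon$, and the constants in \eqref{e:cond} needs at least $\overline L_R/(4\omu_R)$ iterations on some instance.
\item The upper bounds hold in every real Hilbert space. For deterministic methods, Proposition~\ref{p:chain} holds in every dimension at least $2q$, since $v_k$ can then be chosen orthogonal to $v_1,\dots,v_{k-1}$ and $y_1,\dots,y_k$.
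\end{enumerate}
\end{remark}

\section{Application to dual problems of mean field games}\label{sec:mfg}

In \cite[Section~4]{BSY}, an ergodic MFG on the two-dimensional torus is discretized on a grid with $N^2$ nodes. For a quadratic Hamiltonian, the first of the two dual formulations considered there is to minimize $\psi+\varphi$, where $\psi$ is a support function and
\begin{equation}\label{e:mfg}
\varphi\colon(\theta,v)\mapsto\sum_{i,j=0}^{N-1}F_{i,j}^*\big(\theta_{i,j}+\|v_{i,j}\|^2/2\big),\qquad(\theta_{i,j},v_{i,j})\in\RR\times\RR^4 .
\end{equation}
Here $F_{i,j}^*$ is the conjugate of a primitive of the coupling. We compute the constants in \eqref{e:cond} for two couplings, with $\varepsilon$ fixed. The resulting upper bounds apply to the MFGs themselves. The lower bounds concern the class of all problems with the same constants. They limit what can be deduced from \eqref{e:cond} alone, and a particular MFG may be easier.

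\subsection{A logarithmic coupling}

In \cite[Section~5.1]{BSY}, $F_{i,j}^*(t)=e^{t+c_{i,j}}$, where $c_{i,j}=\sin(2\pi i/N)+\sin(2\pi j/N)$. The solution is given by $v^*=0$ and $\theta^*_{i,j}=t^*=-\ln\big(N^{-2}\sum_{k,l}e^{c_{k,l}}\big)$. Set $\phi(a,b)=e^{a+\|b\|^2/2}$, so that
\[
\nabla^2\phi(a,b)=\phi(a,b)\begin{pmatrix}1&b^\top\\ b&\operatorname{Id}+bb^\top\end{pmatrix}.
\]
Let $\mu_M$ be $e^{-4}$ times the least eigenvalue of $\nabla^2\phi$ on $\overline B_M(0)$, and let $L_M$ be $e^4$ times the greatest one. Since $|t^*+c_{i,j}|\le4$, condition \eqref{e:cond} holds with these constants on every grid, and $L_0/\mu_0=e^8$. For $M\ge1$, the maximum of $\phi$ on $\overline B_M(0)$ is $e^{(M^2+1)/2}$, and the greatest eigenvalue of $\nabla^2\phi/\phi$ lies in $[1,2+M^2]$. Hence
\[
0<\mu_M\le e^{-M}\qquad\text{and}\qquad\ln L_M=M^2/2+O(\ln M).
\]
We have recomputed $L_M$ because the expression in the June 2023 version of \cite{BSY} omits the factor $e^{\|b\|^2/2}$.

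It follows that \eqref{e:rapid} holds, that $E(R)\asymp R$, and that $\sigma(R)^2\sim2\ln R$. Theorem~\ref{t:sharp} gives
\[
\Cx(R,\varepsilon)\sim\frac{R^2}{2\ln R}\quad\text{as }R\to+\infty .
\]
On the same class, Remark~\ref{r:final}(iii) and the inequality $\overline L_R\ge L_{R-1}/R$ show that FBS with a constant step-size needs at least $e^{(1/2+o(1))R^2}$ iterations in the worst case. Large values of $R$ arise under mesh refinement, because $\|x^*\|=N|t^*|$ and, by Jensen's inequality, $t^*$ has a nonzero limit as $N\to+\infty$.

\subsection{A power coupling}

Fix the grid, let $\alpha\in\left]1,2\right[$, and set $\alpha'=\alpha/(\alpha-1)$. For the second order MFG in \cite[Section~5.2]{BSY} without the entropy term, $F_{i,j}^*(t)=(t-c_{i,j})_+^{\alpha'}/\alpha'$ for some real numbers $c_{i,j}$. The equilibrium density is positive \cite[Proposition~7]{BSY} and is given by the derivatives of the functions $F_{i,j}^*$ at a dual solution. Hence the Hessian of \eqref{e:mfg} is positive definite at that solution.

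Let $\mu_M$ be the best lower constant in \eqref{e:cond} and let $L_M$ be twice the best upper constant. Then $L_0\ge2\mu_0>0$. Since $\varphi$ vanishes on an open set, $\mu_M=0$ for large $M$, and thus $\omu_M\asymp M^{-1}$. Moreover, $L_M\asymp M^{2\alpha'-2}$. Applying \eqref{e:power} with $p=2\alpha'>4$ and $a=1$, we obtain
\[
\Cx(R,\varepsilon)\asymp R^{1+1/\alpha}\quad\text{as }R\to+\infty .
\]
For the value $\alpha=3/2$ used in the experiments of \cite{BSY}, the optimal order on this class is $R^{5/3}$. In comparison, the square root of the condition number $L_R/\omu_R$ has order $R^{5/2}$, and constant step-sizes need at least of the order of $R^5$ iterations in the worst case.

\begin{thebibliography}{99}

\bibitem{AT}
Auslender, A., Teboulle, M.: Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim. \textbf{16}(3), 697--725 (2006)

\bibitem{BC}
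Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, second edn. Springer, Cham (2017)

\bibitem{BN}
Bello Cruz, J.Y., Nghia, T.T.A.: On the convergence of the forward-backward splitting method with linesearches. Optim. Methods Softw. \textbf{31}(6), 1209--1238 (2016)

\bibitem{BSY}
Brice\~no-Arias, L.M., Silva, F.J., Yang, X.: Forward-backward algorithm for functions with locally Lipschitz gradient: applications to mean field games. arXiv:2306.16047 (2023)

\bibitem{CDHS}
Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. \textbf{184}, 71--120 (2020)

\bibitem{DT}
Drori, Y., Taylor, A.: On the oracle complexity of smooth strongly convex minimization. J. Complexity \textbf{68}, 101590 (2022)

\bibitem{Fox}
Fox, C., Mishkin, A., Vaswani, S., Schmidt, M.: Glocal smoothness: line search and adaptive step sizes can help in theory too! arXiv:2506.12648 (2025)

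\bibitem{GTD}
Goujaud, B., Taylor, A., Dieuleveut, A.: Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033 (2022)

\bibitem{Grimmer}
Grimmer, B.: Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. SIAM J. Optim. \textbf{29}(2), 1350--1365 (2019)

\bibitem{GN}
Guzm\'an, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity \textbf{31}(1), 1--14 (2015)

\bibitem{KM}
Kovalev, D., Malinovsky, G.: Near-optimal methods for generalized Lipschitz convex optimization. arXiv:2611.20318 (2026)

\bibitem{Lobanov}
Lobanov, A.: A few accelerated algorithms for convex optimization under $(H_0,H_1)$-smoothness. arXiv:2608.04884 (2026)

\bibitem{LM}
Lu, Z., Mei, S.: Accelerated first-order methods for convex optimization with locally Lipschitz continuous gradient. SIAM J. Optim. \textbf{33}(3), 2275--2310 (2023)

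\bibitem{NN}
Nemirovskii, A.S., Nesterov, Yu.E.: Optimal methods of smooth convex minimization. USSR Comput. Math. Math. Phys. \textbf{25}(2), 21--30 (1985)

\bibitem{NY}
Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

\bibitem{Nes05}
Nesterov, Yu.: Smooth minimization of non-smooth functions. Math. Program. \textbf{103}(1), 127--152 (2005)

\bibitem{PAV}
P\'erez-Aros, P., Vilches, E.: An enhanced Baillon-Haddad theorem for convex functions defined on convex sets. Appl. Math. Optim. \textbf{83}(3), 2241--2252 (2021)

\bibitem{RFGS}
Rudomanov, M., Fomin, I., Gasnikov, A.V., Stonyakin, F.S.: Descending Everest, Part I: oracle complexity of convex optimization under $(L_0,L_1)$-smoothness. arXiv:2610.21461 (2026)

\bibitem{Salzo}
Salzo, S.: The variable metric forward-backward splitting algorithm under mild differentiability assumptions. SIAM J. Optim. \textbf{27}(4), 2153--2181 (2017)

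\bibitem{Shor}
Shor, N.Z.: Minimization Methods for Non-Differentiable Functions. Springer, Berlin (1985)

\bibitem{Tseng}
Tseng, P.: Approximation accuracy, gradient methods, and error bound for structured convex optimization. Math. Program. \textbf{125}(2), 263--295 (2010)

\bibitem{WS}
Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)

\end{thebibliography}

\end{document}
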